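# Nearly Exact Conditional Tests in Logistic Regression with Many Continuous Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact tests in logistic regression condition on the sufficient statistic. They degenerate for continuous regressors, because this statistic then determines the data. We smooth the statistic by normal noise centred at the unknown parameter. This preserves sufficiency, and the noise can be manufactured from a vanishing fraction of the responses. We assume that the logits are bounded by a known constant and that the largest leverage is $o(1/\log^2 n)$. The fixed design is otherwise arbitrary, so a balanced design may have $o(n/\log^2 n)$ regressors. A polynomial-time algorithm then draws copies of the remaining responses which are exchangeable with the observed ones up to a total variation error $n^{-C}$, for any fixed $C$. Thus every statistic of these responses receives a finite-sample $p$-value with this error. The same copies give asymptotically most powerful tests against local omitted-regressor alternatives satisfying a Lindeberg condition. Under a nondegeneracy condition they do so also against contamination of order $n^{-1/2}$ by misclassified responses.

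*Key words:* Logistic regression, Statistical smoothing, Conditional inference, Co-sufficient sampling, Gibbs sampler, Leverage, Contamination.

*AMS Subject Classification:* 62J12, 62F03, 62B05, 60J10.

## 1 Introduction and basic concepts

We consider independent binary observations

$$Y_i\sim Be(\pi(\theta_i)),\qquad \theta_i=x_i^T\beta_0,\qquad 1\le i\le n, \tag{1.1}$$

where $\pi(t)=e^t/(1+e^t)$ and $\beta_0\in\mathbb R^d$ is unknown. The fixed regressors $x_i^T$ are the rows of a matrix $X$ of rank $d$. After a linear change of the parameter we may assume $X^TX=\mathbb I$. Then

$$h=\max_i\|x_i\|^2\ \ge\ d/n$$

is the largest leverage of the design.

Hobza, Pardo and Vajda (2008, 2012) added independent uniform variables to the responses. This allowed them to use the $L_1$-estimator against contaminations such as

$$Y_i\sim(1-\varepsilon)Be(\pi(\theta_i))+\varepsilon Be(1-\pi(\theta_i)). \tag{1.2}$$

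They called the operation *statistical smoothing* and observed that it is sufficient. They also proposed it as a general way of bringing methods for continuous models to discrete ones.

The method that we transfer here is exact testing. In the normal linear model one can fix $X^TY$ and redraw the residuals. This gives the exact null distribution of any statistic, for example of a robust diagnostic for contamination. The logistic analogue is classical for discrete regressors (Cox (1970), Mehta and Patel (1995), Diaconis and Sturmfels (1998)). For regressors in general position, however, the map $y\mapsto X^Ty$ is one-to-one on $\{0,1\}^n$, and nothing is left to redraw.

Earlier authors have dealt with this in two ways. The first is to approximate the distribution of a particular statistic. The normal approximation to the MLE requires in general $d^2/n\to0$ (Portnoy (1988)), and the jackknife extends it to about $d=n^{2/3}$ (Lin et al. (2024)). Larger dimensions have been treated for normal regressors (Sur and Candès (2019)) and for sparse parameters (Janková et al. (2020)). Finite-sample results on the likelihood ratio are given by Chardon et al. (2026).

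The second way, which is closest to ours, is the approximate co-sufficient sampling of Barber and Janson (2022); see also Zhu and Barber (2023) and Bhaduri et al. (2025). Barber and Janson condition on a randomly perturbed MLE, which amounts to smoothing $X^TY$ by noise with mean zero. The perturbed statistic is not sufficient, and their error bound contains the product of the noise level and the estimation error. We know of no earlier sampler that is proved to be valid, powerful and computable in polynomial time for general fixed designs with $d$ close to $n$.

Our smoothing uses noise with a different centre. For $R\subset\{1,\dots,n\}$ let $Y_R$ and $X_R$ consist of the corresponding rows of $Y$ and $X$.

**Definition 1.1** Let $G\sim N(\beta_0,\lambda\mathbb I)$ be independent of $Y_R$. The statistic

$$S=X_R^TY_R+G/\lambda \tag{1.3}$$

is called the *centred smoothing* of $X_R^TY_R$.

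The joint density of $(Y_R,S)$ at $(y,s)$ is proportional to

$$\exp\Big\{\beta_0^TX_R^Ty-\tfrac1{2\lambda}\|\lambda(s-X_R^Ty)-\beta_0\|^2\Big\}\ \propto\ e^{\beta_0^Ts}\exp\Big\{-\tfrac\lambda2\|s-X_R^Ty\|^2\Big\}.$$

Hence $S$ is sufficient, and the conditional law of $Y_R$ given $S=s$ is

$$Q_s(y)\ \propto\ \exp\Big\{-\tfrac\lambda2\|s-X_R^Ty\|^2\Big\},\qquad y\in\{0,1\}^R. \tag{1.4}$$

The same cancellation underlies the conditional scores of Stefanski and Carroll (1987). The law $Q_s$ is free of $\beta_0$ and is nondegenerate for every design.

Two difficulties remain. First, $G$ is not available. Centring the noise at an estimate $\tilde\beta$ multiplies (1.4) by $\exp\{(\beta_0-\tilde\beta)^TX_R^Ty\}$, and $\|\beta_0-\tilde\beta\|^2$ is typically of order $d$. Second, $Q_s$ is an Ising model whose interaction matrix has norm of order $\lambda$, and we shall need $\lambda\to\infty$.

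Fix an error $0<\delta\le1/2$, a fraction $0<\eta\le1/8$ and a bound $B\ge1$. Put

$$w_*=\pi'(4B),\qquad L=\log(n/\delta),\qquad \lambda=\frac{32L}{\eta w_*}. \tag{1.5}$$

We use the following two conditions.

**(c1)** $|\theta_i|\le B$ for all $i$.

**(c2)** $\lambda^2h\le1/8$.

Under these conditions we overcome both difficulties. Section 2 converts $\lceil\eta n\rceil$ randomly chosen responses into a vector which is within $\delta/2$ of $N(\beta_0,\lambda\mathbb I)$ in total variation. Section 3 shows that the ordinary Gibbs sampler for $Q_s$ mixes rapidly. Together these give Theorem 3.1, by which every statistic of the other responses can be tested at level $\alpha+\delta$ in polynomial time.

Section 4 shows that the conditioning costs no local power. If $he^{12B}\log^2n\to0$, then one can take $\delta=n^{-C}$ and $\eta\to0$. The tests then attain the Neyman–Pearson bound against local omitted regressors which satisfy a Lindeberg condition. Section 5 applies this to the detection of (1.2).

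**Remark 1.1** For fixed $B$ the assumption is $h\log^2n\to0$. It holds for designs with $h=O(d/n)$ and $d=o(n/\log^2n)$. The bound $B$ may also grow. For independent standard normal regressors and a bounded parameter (before normalization), one has $B=O(\sqrt{\log n})$ and $h=O((d+\log n)/n)$ with probability tending to one. The assumption then allows $d\le n\exp(-C\sqrt{\log n})$ for a large enough constant $C$.

**Remark 1.2** A positive $\delta$ cannot be avoided. Suppose that a kernel $K$ makes the data and their copy exactly exchangeable for an open set of parameters. Then $e^{\beta^TX^Ty}K(y,y')=e^{\beta^TX^Ty'}K(y',y)$ on this set. Hence $K(y,y')=0$ unless $X^Ty=X^Ty'$.

**Remark 1.3** The responses used to make $G$ may not enter the test statistic, and $B$ must be known. The constants in (1.5) are far too large for practical use, and we have not tried to optimize them. Running times count arithmetic operations on real numbers, evaluations of elementary functions, and draws of normal and uniform variables.

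## 2 Construction of the noise

We write $I(\cdot\|\cdot)$ for the information divergence and identify random variables with their laws inside it.

The construction rests on the scalar case of (1.4). Let $g\sim N(\theta,u)$ and $Y\sim Be(\pi(\theta))$ be independent and put $s=g+uY$. Then $\Pr(Y=1\mid s)=\pi(s-u/2)$. Therefore, if we draw $Y'\sim Be(\pi(s-u/2))$, then

$$(s-uY',\,Y')\ \text{ has the same law as }\ (g,Y),\quad\text{for every }\theta. \tag{2.1}$$

This is an acceptance rule of the type of Barker (1965), with the observation serving as a coin. A related device with binomial invariant laws is used in the rating system of Bolsinova et al. (2022). The move (2.1) stays on a lattice, and it is slow far from $\theta$. We add two steps which remove these defects.

**Definition 2.1** Let $0<v\le1/4$ and $u=v+v^3$. The *$v$-update* of a real number $g$ by a response $Y$ is the number $g'$ obtained as follows.

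1. Put $g_1=g+v^{3/2}\xi$ with an independent $\xi\sim N(0,1)$.
2. If $|g_1|\le3B$, put $g_2=g_1$. Otherwise move $g_1$ towards zero in steps of length $u$, and let $g_2$ be the first point reached in $[-B,B]$.
3. Put $s=g_2+uY$, draw $Y'\sim Be(\pi(s-u/2))$ and put $g'=s-uY'$.

The first lemma is a version, for a kernel between two different spaces, of the main theorem of Caputo, Münch and Salez (2024). The Lipschitz estimates in its proof are theirs.

**Lemma 2.1** Let $\mu$ be a positive law on $\{0,\dots,N\}$. Let the kernel $K$ send $j$ to $j-1$ with probability $p_j\in(0,1)$ and to $j$ otherwise, where $p_{j+1}-p_j\ge\kappa$ for some $\kappa\in(0,1)$. Suppose that under $\mu$ the probability of the input $l+1$ given the output $l$ has the same value $p$ for all $0\le l<N$. Then for all laws $\nu$

$$I(\nu K\|\mu K)\le(1-\kappa)I(\nu\|\mu).$$

**Proof.** By continuity we may assume that $f=\nu/\mu$ is positive. Put $f(-1)=f(0)$ and $f(N+1)=f(N)$. Then

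$$\psi(l):=\log\frac{\nu K(l)}{\mu K(l)}=\log\big[(1-p)f(l)+pf(l+1)\big],\qquad -1\le l\le N.$$

Let $\operatorname{Lip}$ denote the largest absolute increment of a sequence. The last formula gives $\operatorname{Lip}\psi\le\operatorname{Lip}\log f$. Moreover,

$$K\psi(j+1)-K\psi(j)=(1-p_{j+1})[\psi(j+1)-\psi(j)]+p_j[\psi(j)-\psi(j-1)].$$

Hence $\operatorname{Lip}K\psi\le(1-\kappa)\operatorname{Lip}\log f$.

Fix $0<\kappa'<\kappa$. Put $\Psi(\nu)=I(\nu K\|\mu K)-(1-\kappa')I(\nu\|\mu)$ and $\tilde\nu\propto\mu\exp\{K\psi/(1-\kappa')\}$. The variational formula for the divergence, used twice, gives

$$\Psi(\nu)=\nu(K\psi)-(1-\kappa')I(\nu\|\mu)\le\tilde\nu(K\psi)-(1-\kappa')I(\tilde\nu\|\mu)\le\Psi(\tilde\nu).$$

The map $\nu\mapsto\tilde\nu$ multiplies $\operatorname{Lip}\log(\nu/\mu)$ by at most $(1-\kappa)/(1-\kappa')<1$. Its iterates therefore converge to $\mu$, so that $\Psi(\nu)\le\Psi(\mu)=0$. It remains to let $\kappa'\uparrow\kappa$. ■

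**Lemma 2.2** Let $|\theta|\le B$ and let $Y\sim Be(\pi(\theta))$ be independent of $g$. The $v$-update satisfies

$$I\big(g'\|N(\theta,u)\big)\le\Big(1-\frac{vw_*}2\Big)I\big(g\|N(\theta,v)\big)+4e^{-1/v}. \tag{2.2}$$

**Proof.** Put $\epsilon=e^{-1/v}$. Let $\rho$ be the density of $g_1$ and $\varphi$ that of $g^\circ\sim N(\theta,u)$. Write

$$I_0=I(g\|N(\theta,v)),\qquad I_1=I(g_1\|g^\circ),\qquad F=E\big[(\log(\rho/\varphi))'(g_1)^2\big].$$

We may assume $I_0<\infty$. We treat the residue modulo $u$ and the position on the lattice separately, as in the two-scale method of Grunewald et al. (2009).

(I) By the chain rule, $I_0-I_1$ is the mean divergence of the law of $g$ given $g_1$ from the corresponding law for $g\sim N(\theta,v)$. The latter is normal with variance at most $v^3$. By Tweedie's formula the two conditional means differ by $v^3(\log(\rho/\varphi))'(g_1)$. A law whose mean differs by $a$ from that of a normal law with variance $\sigma^2$ has divergence at least $a^2/(2\sigma^2)$ from it. Thus

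$$I_0-I_1\ge v^3F/2. \tag{2.3}$$

(II) Let $r$ and $r^\circ$ be the residues of $g_1$ and $g^\circ$ modulo $u$. Let $m_r$ be the law of $g^\circ$ given $r^\circ=r$. Put

$$J(r)=I\big(\mathcal L(g_1\mid r)\,\|\,m_r\big),\qquad J=EJ(r),$$

so that $I_1=I(r\|r^\circ)+J$.

Poisson's summation formula gives $|u\sum_j\varphi(t+ju)-1|\le3e^{-19/u}$ for all $t$. Hence

$$\Big|\log\Big(u\sum_j\varphi(t+ju)\Big)\Big|\le\epsilon. \tag{2.4}$$

Completing the square, we get $\int e^{t(y-\theta)}m_r(dy)\le e^{t^2u/2+2\epsilon}$ for all $t$. The variational formula then yields

$$\big(E[g_1-\theta\mid r]\big)^2\le2u\,(J(r)+2\epsilon).$$

The density $f$ of $r$ satisfies

$$\frac{f'}f(r)=E\big[(\log(\rho/\varphi))'(g_1)\mid r\big]-\frac{E[g_1-\theta\mid r]}u.$$

Consequently $E(f'/f)^2\le2F+4(J+2\epsilon)/u$.

The logarithmic Sobolev inequality on a circle of length $u$ bounds the divergence of $r$ from the uniform law by $(u^2/8)E(f'/f)^2$; see Bakry et al. (2014), Section 5.7, for the smaller sharp constant. Together with (2.4) this gives $I(r\|r^\circ)\le u^2F/4+J/2+2\epsilon$. Therefore

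$$J\ge\tfrac23I_1-\tfrac16u^2F-\tfrac43\epsilon. \tag{2.5}$$

(III) Steps 2 and 3 do not change $r$, so we condition on it. Step 2 sends all lattice points above $3B$ to a single point $b\in(B-u,B]$. With $q=B-\theta\ge0$ we have $|b-\theta|\le q+B$. The lattice points above $3B$ are at distances at least $q+2B+ju$ from $\theta$, for $j=0,1,\dots$. Hence

$$\frac{m_r((3B,\infty))}{m_r(\{b\})}\le\sum_{j\ge0}e^{-3B^2/(2u)-2Bj}\le\frac\epsilon2.$$

The same holds below $-3B$. So $m_r([-3B,3B])\ge1-\epsilon$, and the image of $m_r$ under Step 2 is at most $(1+\epsilon)m_r$. By data processing,

$$I\big(\mathcal L(g_2\mid r)\,\|\,m_r\big)\le J(r)+\epsilon.$$

The variable $s$ lies in the finite set $\mathcal W$ of lattice points of $[-3B,3B+u]$. Let $\mu$ be the law of $g^\circ+uY$ given $r^\circ=r$, with $g^\circ$ independent of $Y$, conditioned further on $\mathcal W$. This set has conditional probability at least $1-\epsilon$. Conditioning a reference law on a set which carries $s$ can only reduce the divergence, so

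$$I\big(\mathcal L(s\mid r)\,\|\,\mu\big)\le J(r)+\epsilon.$$

The kernel $K:s\mapsto g'$ satisfies the assumptions of Lemma 2.1 with $\kappa=uw_*$ and, by (2.1), with $p=\pi(\theta)$. Relation (2.1) also gives $\mu K\le m_r/(1-\epsilon)$. It follows that

$$I\big(\mathcal L(g'\mid r)\,\|\,m_r\big)\le(1-uw_*)J(r)+3\epsilon.$$

(IV) Average over $r$, add $I(r\|r^\circ)$ and use (2.5). We obtain

$$I(g'\|g^\circ)\le I_1-uw_*J+3\epsilon\le\big(1-\tfrac23uw_*\big)I_1+\tfrac16u^3w_*F+4\epsilon.$$

By (2.3), $u^3w_*F/6\le v^3F/10\le(I_0-I_1)/5$. Since $1-\frac23uw_*\ge\frac15$, this proves (2.2). ■

The next lemma is a known Gaussian inequality of Brascamp–Lieb type (cf. Barthe et al. (2011)). We include the short proof.

**Lemma 2.3** Let $\gamma=N(0,\mathbb I)$ and $I(\nu\|\gamma)<\infty$. Let nonzero vectors $y_i$ satisfy $\sum_iy_iy_i^T\succeq\kappa\mathbb I$. If $\nu_i,\gamma_i$ are the projections of $\nu,\gamma$ on $y_i^\perp$, then

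$$\sum_i\|y_i\|^2\big[I(\nu\|\gamma)-I(\nu_i\|\gamma_i)\big]\ge\kappa I(\nu\|\gamma).$$

**Proof.** Let $f_t\gamma$ be the evolution of $\nu$ under the Ornstein–Uhlenbeck semigroup, and let $E_t$ be the expectation under this law. Then $I(\nu\|\gamma)=\int_0^\infty E_t\|\nabla\log f_t\|^2dt$. The semigroup commutes with orthogonal projections. The score of the projected law is a conditional expectation of the projected score. By Jensen's inequality, the $i$-th summand is therefore at least $\int_0^\infty E_t(y_i^T\nabla\log f_t)^2dt$. Summation over $i$ completes the proof. ■

We can now define the noise. Put $m=\lceil\eta n\rceil$ and draw indices $i_1,\dots,i_m$ uniformly without replacement. Let $\mathcal U$ be their set and $R$ its complement. Start from $\Sigma_0=(\lambda/2)\mathbb I$ and $G_0\sim N(0,\Sigma_0)$.

At step $t$ put

$$x=x_{i_t},\qquad v=x^T\Sigma_{t-1}x,\qquad g=x^TG_{t-1}.$$

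Let $g'$ be the $v$-update of $g$ by $Y_{i_t}$, and set

$$G_t=G_{t-1}+\frac{g'-g}{v}\,\Sigma_{t-1}x,\qquad \Sigma_t=\Sigma_{t-1}+v\,\Sigma_{t-1}xx^T\Sigma_{t-1}. \tag{2.6}$$

If $x=0$, nothing is changed. Finally, let $G$ be the sum of $G_m$ and an independent $N(0,\lambda\mathbb I-\Sigma_m)$ vector.

**Theorem 2.1** Under (c1) and (c2) this construction is well defined and takes $O(nd^2)$ operations. The law of $(\mathcal U,G)$ is within $\delta/2$ in total variation of $\mathcal L(\mathcal U)\otimes N(\beta_0,\lambda\mathbb I)$.

**Proof.** (I) We have $\Sigma_t^{-1}=\Sigma_{t-1}^{-1}-\frac v{1+v^2}xx^T$. As long as the previous matrices are at most $\lambda\mathbb I$, all the values $v$ are at most $\lambda h\le1/4$. Then

$$\Sigma_t^{-1}\succeq(2/\lambda-\lambda h)\mathbb I\succeq\mathbb I/\lambda.$$

By induction, $(\lambda/2)\mathbb I\preceq\Sigma_t\preceq\lambda\mathbb I$ for all $t$. Each step costs $O(d^2)$ operations.

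(II) Let $D_t$ be the divergence of $G_t$ from $N(\beta_0,\Sigma_t)$, conditionally on $i_1,\dots,i_t$. Then $D_0=\|\beta_0\|^2/\lambda\le nB^2/\lambda\le n$.

Suppose that $i_t=i$, and write $v_i$ for the corresponding $v$. The step does not change $G^\perp=G_{t-1}-g\,\Sigma_{t-1}x_i/v_i$. Under both reference laws $N(\beta_0,\Sigma_{t-1})$ and $N(\beta_0,\Sigma_t)$, this component has the same distribution and is independent of the coordinate $x_i^TG$. The coordinate is $N(\theta_i,v_i)$ under the first law and $N(\theta_i,v_i+v_i^3)$ under the second.

Let $H_i$ be the mean conditional divergence of $g$ given $G^\perp$ from $N(\theta_i,v_i)$. The response $Y_i$ has not been used before. So Lemma 2.2, applied conditionally on $G^\perp$, gives

$$D_t\le D_{t-1}-\tfrac12w_*v_iH_i+4e^{-1/(\lambda h)}.$$

Let $\mathcal E_t$ be the event $\sum_{j\le t}x_{i_j}x_{i_j}^T\preceq\mathbb I/2$. On $\mathcal E_{t-1}$ the vectors $y_i=\Sigma_{t-1}^{1/2}x_i$ with unused indices satisfy $\sum y_iy_i^T\succeq(\lambda/4)\mathbb I$. Apply Lemma 2.3 to $\Sigma_{t-1}^{-1/2}(G_{t-1}-\beta_0)$. It gives $\sum v_iH_i\ge\lambda D_{t-1}/4$, where the sum is over the unused indices.

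The index $i_t$ is uniform among these, and $\mathcal E_t\subset\mathcal E_{t-1}$. Hence

$$E[D_t1_{\mathcal E_t}]\le\Big(1-\frac{w_*\lambda}{8n}\Big)E[D_{t-1}1_{\mathcal E_{t-1}}]+4e^{-1/(\lambda h)}.$$

By (1.5) and (c2), $w_*\lambda m/(8n)\ge4L$ and $1/(\lambda h)\ge8L$. Therefore

$$E[D_m1_{\mathcal E_m}]\le ne^{-4L}+4ne^{-8L}\le\delta^2/8.$$

(III) Since $n\ge1/h\ge8\lambda^2$, we have $\eta\le m/n\le2\eta\le1/4$. The matrix Chernoff bound for sampling without replacement (Tropp (2011), Theorem 2.2) states that

$$\Pr\Big(\Big\|\sum_{i\in\mathcal U}x_ix_i^T\Big\|\ge\frac{2m}n\Big)\le d\,(e/4)^{m/(nh)}.$$

As $\eta/h\ge9L$, this gives $\Pr(\mathcal E_m^c)\le\delta/4$. Adding the final normal vector does not increase the divergence. The inequalities of Pinsker and Jensen now bound the total variation distance by $\delta/4+\delta/4$. ■

## 3 Conditional sampling

The law (1.4) has the form

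$$Q(y)\propto\exp\{b^Ty-y^TAy/2\} \tag{3.1}$$

with $A=\lambda X_RX_R^T$. The norm of $A$ is large, but $A$ is positive semidefinite and its rows are short. We show that this is enough for rapid mixing. The proof uses the Bochner method of Boudou et al. (2006). Positive definiteness was used in a similar way for continuous particle systems by Kondratiev et al. (2013).

Let $y^i$ be $y$ with the $i$-th coordinate flipped. Put

$$\nabla_if(y)=f(y^i)-f(y),\qquad c_i(y)=\frac{Q(y^i)}{Q(y)+Q(y^i)},\qquad \mathcal Gf=\sum_ic_i\nabla_if.$$

The operator $f\mapsto-c_i\nabla_if$ subtracts from $f$ its conditional expectation given the other coordinates. It is thus an orthogonal projection in $L_2(Q)$, and

$$\langle f,-\mathcal Gf\rangle=\sum_iE_Q(c_i\nabla_if)^2.$$

**Lemma 3.1** Let $A$ be positive semidefinite with $\max_iA_{ii}\le1/2$. For every $b$, all nonzero eigenvalues of $-\mathcal G$ are at least

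$$\gamma=1-\max_iA_{ii}-3\max_i\sum_jA_{ij}^2.$$

**Proof.** It suffices to prove $E_Q(\mathcal Gf)^2\ge\gamma\sum_iE_Q(c_i\nabla_if)^2$ for all $f$.

Fix $i\ne j$ and put $a=A_{ij}$, so that $|a|\le1/2$. With $s_i=1-2y_i$, define

$$N=Qc_ic_j,\qquad \Theta=a\,s_is_j(1-c_i)(1-c_j).$$

Flipping $y_i$ has the following effects. It leaves $Qc_i$ unchanged, replaces $c_i$ by $1-c_i$ and $s_i$ by $-s_i$, and adds $-as_is_j$ to the logit of $c_j$. Since $(\log\pi)'=1-\pi$, $|(\log\pi)''|\le1/4$ and $\pi'\le1/4$, it follows that

$$\big|\nabla_i\log N+as_is_j(1-c_j)\big|\le a^2/8,\qquad \big|\nabla_i\Theta+as_is_j(1-c_j)\big|\le a^2/4.$$

The same holds with $i$ and $j$ interchanged. Hence $\log N-\Theta$ oscillates by at most $3a^2/4$ on each square in which only $y_i$ and $y_j$ vary. Let $N_0$ be the minimum of $Ne^{-\Theta}$ on such a square. Expanding the exponential, we obtain on this square

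$$|N-N_0-N\Theta|\le3a^2N.$$

The sum of $\nabla_if\nabla_jf$ over the four points of the square equals $(\nabla_i\nabla_jf)^2\ge0$. The term with the constant $N_0$ can therefore be dropped. With $u_i=s_i(1-c_i)c_i\nabla_if$ we get

$$E_Q[c_i\nabla_if\;c_j\nabla_jf]\ge A_{ij}E_Q[u_iu_j]-3A_{ij}^2E_Q\big|c_i\nabla_if\;c_j\nabla_jf\big|.$$

Now sum over $i\ne j$. Because $A$ is positive semidefinite,

$$\sum_{i\ne j}A_{ij}u_iu_j\ge-\sum_iA_{ii}u_i^2\ge-\max_iA_{ii}\sum_i(c_i\nabla_if)^2.$$

The remaining terms are bounded by means of $2|\alpha\alpha'|\le\alpha^2+\alpha'^2$. Adding the diagonal terms of $E_Q(\mathcal Gf)^2$ gives the assertion. ■

For the law (1.4) we have $A_{ii}\le\lambda h$ and $\sum_jA_{ij}^2\le\lambda^2h$. Thus (c2) gives $\gamma\ge1/2$ for every $s$. In particular, for every vector $e$,

$$\operatorname{Var}_{Q_s}(e^Ty)\le\|e\|^2/2. \tag{3.2}$$

**Definition 3.1** Construct $\mathcal U,R,G$ as in Section 2 and form $S$ by (1.3). Run $k$ independent random-scan Gibbs samplers for $Q_S$, each started at $Y_R$, for $\lceil n^2+2n\log(k/\delta)\rceil$ steps. Their final states $Y^{(1)},\dots,Y^{(k)}$ are the *smoothed conditional copies* of $Y^{(0)}=Y_R$. For a real statistic $\mathcal T(y)=\mathcal T(y,\mathcal U,S)$ put

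$$\hat p=\frac{1+\#\{1\le j\le k:\ \mathcal T(Y^{(j)})\ge\mathcal T(Y^{(0)})\}}{k+1}.$$

We call *ideal* the following law of $(\mathcal U,S,Y^{(0)},\dots,Y^{(k)})$. The vector $G$ is exactly $N(\beta_0,\lambda\mathbb I)$ and is independent of $(\mathcal U,Y_R)$. The copies are drawn independently from $Q_S$. By (1.4), all $k+1$ vectors are then independent with law $Q_S$, given $(\mathcal U,S)$.

**Theorem 3.1** Let the design satisfy (c2). The copies are computed in

$$O\big(nd^2+knd\,(n+\log(k/\delta))\big)$$

operations. For every $\beta_0$ satisfying (c1), the law of $(\mathcal U,S,Y^{(0)},\dots,Y^{(k)})$ is within $\delta$ of the ideal law in total variation. Consequently, for every statistic $\mathcal T$ and every $\alpha\in(0,1)$,

$$\Pr(\hat p\le\alpha)\le\alpha+\delta.$$

**Proof.** Given $\mathcal U$, the vector $G$ is independent of $Y_R$. By Theorem 2.1 we may therefore replace it by an exact normal vector at the cost $\delta/2$. After this replacement $Y_R$ has law $Q_S$ given $(\mathcal U,S)$.

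The Gibbs kernel is $\mathrm{Id}+\mathcal G/|R|$. It is positive semidefinite, and by Lemma 3.1 its spectral gap is at least $1/(2n)$. After $t$ steps from $y$, its total variation distance from $Q_S$ is thus at most $\frac12Q_S(y)^{-1/2}e^{-t/(2n)}$. The mean of $Q_S(y)^{-1/2}$ under $Q_S$ is at most $2^{n/2}$. For the chosen $t$, the $k$ chains therefore contribute at most $\delta/2$ in total.

Under the ideal law the $k+1$ values of $\mathcal T$ are exchangeable, so that $\Pr(\hat p\le\alpha)\le\alpha$. Finally, one Gibbs step costs $O(d)$ operations if the vector $S-X_R^Ty$ is stored. ■

**Example 3.1** Let $\mathcal T(y)$ be a distance between the MLE and the median estimator of Hobza et al. (2008), both computed from $y$. Use fresh uniform variables for each copy, and any fixed convention when an estimator does not exist. Exchangeability is preserved, so Theorem 3.1 calibrates this diagnostic. Nothing needs to be known about the distribution of either estimator.

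**Remark 3.1** Theorem 3.1 extends to other discrete responses. Binomial counts can be split into Bernoulli trials. For Poisson regression with logarithmic link and an intercept, distribute each count at random among $N$ cells. Condition on which cells contain at most one unit and on the contents of the others. The contents of the former cells then follow (1.1) with logits $\theta_i-\log N$. The theorem applies with $B+\log N$ whenever the design of these cells satisfies (c2). No Markov basis is needed.

## 4 Asymptotic theory

Validity alone could be achieved by copies equal to the data. We now show that our copies lose no local power.

Let $d$, $X$, $B$, $\beta_0$ and the tuning constants depend on $n$. Let (c1) hold, and strengthen (c2) as follows.

**(c3)** $\delta\to0$, $\eta\to0$, $k\to\infty$ and $\lambda^2h/w_*\to0$.

Since $w_*\ge e^{-4B}/4$, this can be arranged with $\delta=n^{-C}$ whenever $he^{12B}\log^2n\to0$.

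Put $\pi_i=\pi(\theta_i)$, $w_i=\pi'(\theta_i)$ and $W=\operatorname{diag}(w_i)$. Let $a\in\mathbb R^n$ be a further regressor outside the column space of $X$. Decompose it as

$$a=Xb+\sigma z,\qquad X^TWz=0,\qquad z^TWz=1,\qquad\sigma>0. \tag{4.1}$$

Thus $\sigma^2$ is the efficient Fisher information for the coefficient of $a$, and $\|z\|^2\le1/w_*$. The logits $X\beta_0+\tau z$ belong to the enlarged model and give $a$ the coefficient $\tau/\sigma$. We impose the Lindeberg condition

**(c4)** $\max_i|z_i|\to0$.

**Lemma 4.1** Assume (c1), (c3) and (c4), and put $T(y)=\sum_{i\in R}z_i(y_i-\pi_i)$. Under the ideal law, the Wasserstein distance between $\mathcal L(T(Y_R)\mid\mathcal U,S)$ and $N(0,1)$ tends to zero in mean.

**Proof.** (I) Put $v_i=\lambda\|x_i\|^2$. By (1.3) and (1.4), the conditional mean of $Y_i$ given $\mathcal U$, $S$ and the other responses in $R$ is

$$p_i=\pi(t_i),\qquad t_i=x_i^TG+v_i(Y_i-1/2).$$

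Note that $E(t_i-\theta_i)^2\le2\lambda h$. Define

$$\Delta=\sum_{i\in R}z_i(p_i-\pi_i),\qquad V=\sum_{i\in R}z_i^2p_i(1-p_i).$$

Since $p_i(1-p_i)=\pi'(t_i)$ and $|\pi''|\le1/10$, we have

$$E|V-1|\le2\eta+\sqrt{\lambda h}/w_*\to0.$$

(II) We have $E(\Delta\mid\mathcal U)=0$, because $p_i$ is a conditional mean of $Y_i$. By (4.1), the gradient of $\Delta$ in $G$ equals

$$-\sum_{i\in\mathcal U}z_iw_ix_i+\sum_{i\in R}z_i\big(\pi'(t_i)-w_i\big)x_i.$$

The vectors $z_iw_ix_i$, $1\le i\le n$, sum to zero, and $\mathcal U$ is a uniform random subset. So the first term has mean squared norm at most $(m/n)\sum_iz_i^2w_i^2\|x_i\|^2\le h/16$. Since $X$ has operator norm one, the second term has mean squared norm at most $\|z\|^2\lambda h/50$.

Changing $Y_i$ with $G$ fixed changes $\Delta$ by at most $|z_i|v_i/4$. The Efron–Stein and Gaussian Poincaré inequalities therefore give

$$E\Delta^2\le2\lambda\Big(\frac h{16}+\frac{\|z\|^2\lambda h}{50}\Big)+\frac{\|z\|^2\lambda^2h^2}{64}\le\frac{2\lambda^2h}{w_*}\to0.$$

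(III) Write $E_Q$ for the expectation given $(\mathcal U,S)$, and $T=T(Y_R)$. Let $f$ satisfy $|f|\le2$, $|f'|\le1$ and $|f''|\le2$. Conditioning on all responses but the $i$-th, we find

$$\big|E_Q[(Y_i-p_i)f(T)]-z_iE_Q[p_i(1-p_i)f'(T)]\big|\le z_i^2E_Q[p_i(1-p_i)].$$

Multiply by $|z_i|$ and sum. Since $\sum_{i\in R}z_i(Y_i-p_i)=T-\Delta$, this yields

$$\big|E_Q[Tf(T)-f'(T)]\big|\le2E_Q|\Delta|+E_Q|V-1|+\max_i|z_i|\,E_QV.$$

By Stein's lemma (Chen et al. (2011), Lemma 2.4), the supremum of the left side over such $f$ bounds the Wasserstein distance. The right side tends to zero in mean. ■

The next theorem allows the direction $a$ to be estimated from $S$. For a given omitted regressor one simply takes $\hat a=a$, and the statistic then involves no estimate of $\beta_0$.

**Theorem 4.1** Assume (c1), (c3) and (c4). Let $\hat a=\hat a(\mathcal U,S)$ satisfy $\|\hat a-a\|=o_P(\sigma)$ under $\beta_0$, and use the statistic

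$$\mathcal T(y)=\sum_{i\in R}\big[(\mathbb I-XX^T)\hat a\big]_i\,y_i. \tag{4.2}$$

Fix $\tau\ge0$ and $\alpha\in(0,1)$. If the responses are independent with logits $X\beta_0+\tau z$, then

$$\Pr(\hat p\le\alpha)\to\Phi\big(\tau-\Phi^{-1}(1-\alpha)\big). \tag{4.3}$$

No test of asymptotic level $\alpha$ at $\beta_0$ has a larger limiting power against these alternatives, even if it uses all $n$ responses and knows $\beta_0$.

**Proof.** (I) We work first under the ideal law. Put

$$c=X^Tz,\qquad e=(\mathbb I-XX^T)(\hat a-a)/\sigma,\qquad G(y)=\lambda(S-X_R^Ty).$$

By (4.1), $(\mathbb I-XX^T)a/\sigma=z-Xc$. Hence, up to an additive term depending only on $(\mathcal U,S)$,

$$\mathcal T(y)/\sigma=T(y)+c^T(G(y)-\beta_0)/\lambda+e_R^T(y-E_QY_R).$$

Each $G(Y^{(j)})$ has law $N(\beta_0,\lambda\mathbb I)$. The second term therefore has mean zero and variance $\|c\|^2/\lambda\le1/(w_*\lambda)\le\eta$. By (3.2), the third term has conditional variance at most $\|e\|^2/2=o_P(1)$.

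By Lemma 4.1, the conditional distribution function of the right side converges uniformly to $\Phi$ in probability. The copies are conditionally independent and $k\to\infty$, so

$$\hat p=1-\Phi(T(Y_R))+o_P(1). \tag{4.4}$$

(II) By Theorem 3.1, relation (4.4) holds also for the actual procedure under $\beta_0$. Put $Z=\sum_{i=1}^nz_i(Y_i-\pi_i)$. Then $E(Z-T(Y_R))^2=m/n\to0$, and $Z$ is asymptotically $N(0,1)$ by (c4).

Since $|\pi''|\le\pi'$, condition (c4) also shows that the log-likelihood ratio of the alternative to the null law is $\tau Z-\tau^2/2+o(1)$. The auxiliary randomization does not alter this ratio. Therefore the alternatives are contiguous, (4.4) persists under them, and by Le Cam's third lemma $Z$ is asymptotically $N(\tau,1)$. This proves (4.3).

By the same expansion, the right side of (4.3) is the limiting power of the Neyman–Pearson test. ■

## 5 Contamination

We return to the model (1.2). A user deciding between the MLE and a robust estimator needs to know whether $\varepsilon=0$. To first order in $\varepsilon$, the contamination adds $\varepsilon a_i$ to the $i$-th logit, where

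$$a_i=\frac{1-2\pi_i}{w_i}=-2\sinh\theta_i. \tag{5.1}$$

Define $b$, $\sigma$ and $z$ by (4.1) for this $a$. Let $\hat\beta$ maximize the concave function

$$\ell(\beta)=\beta^TS-\sum_{i\in R}\log\big(1+e^{x_i^T\beta}\big)-\frac{\|\beta\|^2}{2\lambda}$$

over the polytope $\max_i|x_i^T\beta|\le B$. Put $\hat a_i=-2\sinh(x_i^T\hat\beta)$.

**Theorem 5.1** Let $B$ be fixed, assume (c1) and (c3), and suppose that $\liminf\sigma^2/n>0$. For all $n$ for which (c2) holds, the test based on (4.2) with this $\hat a$ has level at most $\alpha+\delta$ on the model (1.1) restricted by (c1). Against the model (1.2) with $\varepsilon=\tau/\sigma$ and parameter $\beta_0-\varepsilon b$, its power converges to the optimal value (4.3).

**Proof.** The level follows from Theorem 3.1, because $\hat a$ depends only on $(\mathcal U,S)$.

(I) We verify the assumptions of Theorem 4.1. We have $\|b\|=O(\|a\|)=O(\sqrt n)$, and hence $\max_i|x_i^Tb|=O(\sqrt{nh})$. Therefore $\max_i|z_i|=O(\sqrt h)$, which gives (c4).

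Under the ideal law,

$$\nabla\ell(\beta_0)=X_R^T(Y_R-\pi_R)+(G-\beta_0)/\lambda$$

has mean squared norm at most $d$. On the event $\mathcal E_m$, the function $\ell$ is strongly concave on the polytope with modulus $\pi'(B)/2$. It follows that $\|\hat\beta-\beta_0\|=O_P(\sqrt d)$. Since $d\le nh=o(n)$,

$$\|\hat a-a\|\le2\cosh(B)\,\|\hat\beta-\beta_0\|=o_P(\sigma).$$

By Theorem 3.1 the same holds for the actual procedure.

(II) We have $\varepsilon\max_i|x_i^Tb|\to0$. By Taylor's formula, the logits of the contaminated model are

$$\theta_i-\varepsilon x_i^Tb+\varepsilon a_i+O\big(\varepsilon^2(1+|x_i^Tb|)\big)=\theta_i+\tau z_i+O\big(\varepsilon^2(1+|x_i^Tb|)\big).$$

The vector of remainders has norm $O(\varepsilon^2\sqrt n)=O(n^{-1/2})$. The contaminated law is therefore within $o(1)$ in total variation of the alternative in Theorem 4.1, and both assertions of that theorem carry over. ■

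The condition on $\sigma$ says that the vector (5.1) is not close to the column space of $X$, so that contamination cannot be imitated by a change of $\beta_0$. Under it, misclassification of order $n^{-1/2}$ is detected with optimal local power. For balanced designs this holds with up to $o(n/\log^2n)$ unknown coefficients.
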